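\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[One scalar input for the two-dimensional KdV--KdV system]{Local Finite-Time Stabilization of a Two-Dimensional Boussinesq System of KdV--KdV Type by One Scalar Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{KdV--KdV system, scalar control, finite-time stabilization, exact controllability, averaging}

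\begin{abstract}
We study the nonlinear Boussinesq system of KdV--KdV type for irrotational waves in a rectangular basin. The only control is one real function of time, the flow rate through a single point of the wall. We consider any rectangle outside an explicit closed null set, almost any position of that point on a side, and states that are compatible with the wall conditions and small in a Sobolev space of high order. We prove that a sampled-data feedback brings every such state to rest in any prescribed time, and that any two such states can be joined exactly. The result covers square basins, where the linearized system has infinitely many uncontrollable modes. The control consists of high-frequency waves, whose mean quadratic effect supplies an independent input to each rational direction of propagation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
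The Boussinesq systems of Bona, Chen and Saut \cite{BCS} model long waves of small amplitude in a channel. Their versions for a two-dimensional surface were justified in \cite{BCL}. After scaling, the one of KdV--KdV type is
\begin{equation}\label{sys}
\begin{cases}
\eta_t+\dv w+\dv(\eta w)+\Delta\dv w=0,&\text{in }\Omega\times(0,+\infty),\\
w_t+\nabla\eta+\frac12\nabla|w|^2+\nabla\Delta\eta=0,&\text{in }\Omega\times(0,+\infty),
\end{cases}
\end{equation}
where $\eta$ is the elevation and $w$ the horizontal velocity. See \cite{LPS} for the Cauchy problem in the plane. Since $\operatorname{curl}w$ does not depend on time, only irrotational states can be brought to rest, and we take $w=\nabla\phi$.

Let $\Omega=(0,L_1)\times(0,L_2)$ and $0<a<L_1$. We impose
\begin{equation}\label{bc}
w\cdot\nu=0,\qquad \partial_\nu\eta=0,\qquad \partial_\nu\dv w=-|\Omega|f(t)\,\delta_{(a,0)}\qquad\text{on }\partial\Omega .
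\end{equation}
Thus the walls reflect the waves, and water is pumped in or out at the point $(a,0)$. The real number $f(t)$ is the rate of change of the mean level.

\medskip\noindent
\textit{{\bf Stabilization Problem:} Is the single scalar input $f$ enough to bring small solutions of the nonlinear system \eqref{sys}--\eqref{bc} to rest, as fast as one wishes?}

\subsection{Previous results}
On an interval, boundary stabilization of the KdV--KdV system started with Pazoto and Rosier \cite{PR}. Arbitrary decay rates were obtained with two inputs in \cite{CG}, and delayed feedbacks are treated in \cite{CCGM}. The two results closest to ours use one Neumann control. Both exclude the critical lengths $\frac{2\pi}{\sqrt3}\sqrt{k^2+kl+l^2}$, $k,l\ge1$, of Rosier \cite{rosier}.

\medskip\noindent
\textit{{\bf Theorem A} (Capistrano--Filho, Pazoto and Rosier \cite{CPR}) On an interval of noncritical length, the nonlinear KdV--KdV system with one Neumann control is locally exactly controllable in $L^2\times L^2$, in any time.}

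\medskip\noindent
\textit{{\bf Theorem B} (Capistrano--Filho, Cerpa and Gallego \cite{CCG}) On an interval of noncritical length, the linearized KdV--KdV system is exponentially stabilizable at any prescribed rate, in a space of $H^1$ type, by a linear feedback with one scalar input.}

\medskip
Theorem B is obtained with the Gramian method of Urquiza \cite{urquiza}, and is the starting point of this paper. Gramian and backstepping methods have since been developed further \cite{GHXZ,HL,nguyen}. With one scalar input they need simple and sufficiently separated frequencies, which is typical of one space dimension. In a rectangle the frequencies are multiple when $L_1^2/L_2^2$ is rational, and they fail to be uniformly separated for almost every value of this ratio (see Section \ref{Sec6}).

For dispersive equations in two dimensions, exact controllability is usually obtained with controls depending on both time and space, as in Zhu's theorem on water waves \cite{zhu}. Finitely many scalar forces give approximate controllability of fluid equations by the method of Agrachev and Sarychev \cite{AS}. Nonlinear terms can also recover directions that are lost by the linearization. Coron and Cr\'epeau \cite{CC} did this for one direction of the KdV equation. Beauchard and Marbach \cite{BM} recovered infinitely many directions for suitably designed parabolic equations on an interval. In other cases quadratic terms have a sign and prevent controllability in small time \cite{CKN}.

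\subsection{Main result and outline of the work}
Let $H_s$ be the space of $y=(\eta,\phi)$, with $\phi$ taken modulo constants, whose periodic extension by even reflections across the walls is of class $H^s\times H^{s+1}$. Its norm is $\|\cdot\|_s$. Let $P_R$ be the projection on the finitely many Fourier modes with wave number at most $R$. The critical rectangles are
\[
\NN=\Big\{(L_1,L_2):\ \pi^2\Big(\frac{m^2}{L_1^2}+\frac{n^2}{L_2^2}\Big)(k^2+kl+l^2)=1\ \text{ for some }m,n,k,l\in\Z\Big\}.
\]
This is a locally finite union of curves. It contains no rectangle with $L_1,L_2<\pi$, and no square with $L_1^2/\pi^2\notin\N$.

\begin{thm}\label{main1}
For each integer $p_0\ge3$ there is an integer $\sigma$ with the following property. Let $(L_1,L_2)\notin\NN$. For almost every $a\in(0,L_1)$ and every $T>0$, there are $\delta_0>0$, times $0=t_0<t_1<\cdots$ tending to $T$, radii $R_j$ and maps $F_j:P_{R_j}H_1\to C_c^\infty(t_j,t_{j+1})$, with $F_j(0)=0$, such that the feedback
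\begin{equation}\label{feedback}
f=F_j\big(P_{R_j}y(t_j)\big)\ \text{ on }[t_j,t_{j+1}),\qquad f=0\ \text{ on }[T,+\infty)
\end{equation}
satisfies the following.
\begin{enumerate}
\item[(i)] If $\|y_0\|_\sigma\le\delta_0$, the closed-loop system \eqref{sys}, \eqref{bc}, \eqref{feedback} has a unique solution $y\in C^1([0,+\infty);H_1)$ with $y(0)=y_0$. The input $f$ is of class $C^{p_0}$, and
\[
y(t)=0,\qquad\forall t\ge T.
\]
\item[(ii)] $\sup_t\|y(t)\|_1+\|f\|_{C^{p_0}}\to0$ as $\|y_0\|_\sigma\to0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{main2}
For each integer $p_0\ge3$ and each $\vartheta\in(0,\frac12)$ there is an integer $\sigma$ with the following property. Let $(L_1,L_2)\notin\NN$. For almost every $a\in(0,L_1)$ and every $T>0$, there are $\delta_0,C>0$ such that, whenever $\|y_0\|_\sigma+\|y_T\|_\sigma\le\delta_0$, system \eqref{sys}--\eqref{bc} has a solution $y\in C^1([0,T];H_1)$ with a control $f\in C^{p_0}[0,T]$ satisfying
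\[
y(0)=y_0,\quad y(T)=y_T,\quad \sup_t\|y(t)\|_1+\|f\|_{C^{p_0}}\le C\big(\|y_0\|_\sigma+\|y_T\|_\sigma\big)^\vartheta .
\]
\end{thm}

No Diophantine condition is imposed on the rectangle. If $L_1^2/L_2^2$ is rational, the linearized system has infinitely many uncontrollable modes, and no exponent $\vartheta>\frac12$ is possible. We know of no earlier theorem of exact controllability in finite time, with finitely many scalar inputs, for a dispersive equation in two space dimensions that does not reduce to one dimension by symmetry.

The idea is the following. The frequencies grow like $|k|^3$ in dimension two, so their mean spacing tends to infinity. A pump oscillating in a gap of the spectrum creates a standing wave, which disappears when the pump is slowly switched off. Meanwhile this wave exerts a mean pressure on the long waves. We show that mixtures of such waves produce a pressure of either sign, acting almost exclusively on the modes parallel to one chosen lattice direction. Those modes form a one-dimensional KdV--KdV system, which now has a scalar input of its own. The critical set $\NN$ comes from these one-dimensional systems.

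Several ingredients are classical. Fast oscillations are a standard way to create new control directions \cite{AS,liu}, and the splitting into rational directions is familiar from inverse spectral theory \cite{ERT}. We use Jarn\'{\i}k's lattice point argument \cite{jarnik}, an identity going back to Boole \cite{boole}, and the moment method \cite{FR}. The final step combines a time iteration of Lebeau--Robbiano type (see \cite{marbach}) with a Nash--Moser truncation, a tool used for controllability in \cite{beauchard}.

Section \ref{Sec2} describes the approach and lists four properties, (H1)--(H4). Section \ref{Sec3} proves the first two and collects facts on lattice points. Section \ref{Sec4} proves the last two. The feedback is designed in Section \ref{Sec5}, and Section \ref{sec6} contains further comments.

\section{The averaging approach}\label{Sec2}

\subsection{Abstract form}
Let $\Gamma=\frac{\pi}{L_1}\Z\times\frac{\pi}{L_2}\Z$. Write $\eta=\sum_{k\in\Gamma}\eta_ke^{\ii k\cdot x}$, and likewise $\phi$, with $\phi_0=0$. The coefficients are real, and even in $k_1$ and in $k_2$. We say that $y$ has \emph{zero mean} if the coefficient of $\eta$ at $k=0$ vanishes. Put
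\[
|y|_k^2=|\eta_k|^2+|k|^2|\phi_k|^2,\qquad \|y\|_s^2=\sum_k(1+|k|^2)^s|y|_k^2 .
\]
By a solution of \eqref{sys}--\eqref{bc} we mean a solution of its weak form
\begin{equation}\label{abs}
y'=Ay+Q(y,y)+Bf\qquad\text{in }H_{-2},
\end{equation}
where, the second components being taken modulo constants,
\begin{gather*}
Ay=-(\Delta\phi+\Delta^2\phi,\ \eta+\Delta\eta),\qquad B=\Big(\sum_kg_ke^{\ii k\cdot x},\,0\Big),\quad g_k=\cos(k_1a),\\
Q(y,\tilde y)=-\tfrac12\big(\dv(\eta\nabla\tilde\phi+\tilde\eta\nabla\phi),\ \nabla\phi\cdot\nabla\tilde\phi\big).
\end{gather*}
Note that $B\in H_{-2}$. Under the flow $e^{tA}$, the quantity $Z_k=\eta_k+\ii|k|\phi_k$ is multiplied by $e^{\ii\lambda_kt}$, where
\[
\lambda_k=|k|^3-|k|.
\]
So $A$ is skew-adjoint in every $H_s$, and $\|y\|_{s+3}\le C(\|Ay\|_s+\|y\|_s)$. We also have
\begin{equation}\label{bil}
|Q(y,\tilde y)|_q\le C|q|\sum_k|y|_k|\tilde y|_{q-k},\qquad q\in\Gamma.
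\end{equation}
Together with the embedding $H^1\subset L^4$, this gives
\begin{equation}\label{tame}
\|Q(y,\tilde y)\|_{s-2}\le C_s\big(\|y\|_s\|\tilde y\|_1+\|y\|_1\|\tilde y\|_s\big),\qquad s\ge1.
\end{equation}

\subsection{Standing waves}
For large $z$, let $\omega(z)=\sqrt z\,(z-1)$. With $\mu=|k|^2$,
\[
\lambda_k^2-\omega(z)^2=(\mu-z)\Pi(\mu,z),\qquad \Pi=\mu^2+\mu z+z^2-2\mu-2z+1\asymp(\mu+z)^2 .
\]
If $z\ne|k|^2$ for all $k$, set $U_z=3\sqrt z\,(\ii\omega(z)-A)^{-1}B$. A direct computation gives $U_z=(\ii E_z,\Phi_z)$, with $E_z$ and $\Phi_z$ real functions, and
\[
(E_z)_k=\frac{3\sqrt z\,\omega(z)}{\Pi}\,\frac{g_k}{\mu-z},\qquad
k(\Phi_z)_k=V_z(k)\frac{g_k}{\mu-z},\qquad V_z(k)=\frac{3\sqrt z\,(\mu-1)}{\Pi}\,k .
\]
The vector $V_z(k)$ is uniformly bounded, and
\begin{equation}\label{U}
|U_z|_k\le\frac{C}{\big||k|^2-z\big|},\qquad 2Q(U_z,\overline{U_z})=-\big(0,|\nabla\Phi_z|^2\big).
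\end{equation}
The Fourier coefficient of the pressure $|\nabla\Phi_z|^2$ at $q\in\Gamma$ is
\begin{equation}\label{Xi}
\Xi_q(z)=\sum_k\frac{V_z(k)\cdot V_z(k-q)\;g_k\,g_{k-q}}{(|k|^2-z)(|k-q|^2-z)} .
\end{equation}
We let $S_q(z)=\sum_k\big||k|^2-z\big|^{-1}\big||k-q|^2-z\big|^{-1}$.

Given a large integer $N$, we always write
\[
K=N^{6000}.
\]
The numerical exponents in this paper only serve to separate scales. Let $\Gamma_N$ be the set of $q\in\Gamma$ with $q_1,q_2\ge0$ and $0<|q|\le N$, and let $\mathcal D_N$ be the set of its primitive elements. Both sets have $O(N^2)$ elements. We write $\hat q=q/|q|$. Given an integer $n_0\ge1$, we call $z$ \emph{admissible} if $K/4\le\sqrt z\le N^{52}K$ and
\begin{equation}\label{adm}
\big|n\omega(z)-|\lambda_k|\big|\ge N^{1000}\quad(k\in\Gamma,\ 1\le n\le n_0),\qquad S_q(z)\le N^{181}\quad(q\in\Gamma_N).
\end{equation}
In that case $N^{1000}\le\omega(z)\le K^4$.

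\subsection{Four properties}
Fix $T>0$. Constants may depend on $L_1,L_2,a,T$ and $n_0$, but never on $N$.

\begin{enumerate}
\item[(H1)] \textit{(Stability)} Let $I=[t_*,t^*]\subset[0,T]$, $y^\circ,v\in C^1(I;H_1)$ and $r\in C^1(I;H_{-2})$. If $v'=Av+2Q(y^\circ,v)+r$, then
\[
\|v(t)\|_1\le C\Big(\|v(t_*)\|_1+\|r(t_*)\|_{-2}+\int_{t_*}^t\|r'\|_{-2}\Big),
\]
where $C$ depends on $y^\circ$ only through a bound for $\|y^\circ\|_{C^1(I;H_1)}$.

\item[(H2)] \textit{(Existence and regularity)} For each integer $m\ge2$ there are $d_0,C>0$ such that the following holds for $0<d\le d_0$ and $\Lambda\ge1$. Let $\|y_0\|_{3m+1}\le d$. Let $f\in C^{m+1}[0,T]$ vanish near $0$ and satisfy $|f^{(p)}|\le d\Lambda^{(p-2)_+}$ for $p\le m+1$. Then \eqref{abs} has a unique solution $y\in C^1([0,T];H_1)$ with $y(0)=y_0$, and $\|y\|_{C^1([0,T];H_1)}\le Cd$. If $f$ vanishes near $t$, then $\|y(t)\|_m\le C\Lambda^{m-1}$.

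\item[(H3)] \textit{(Moments along a direction)} Let $(L_1,L_2)\notin\NN$. For $\tau\in(0,T]$, $\xi\in\Gamma\setminus\{0\}$ and $l\ge1$ there is $\varphi_{\xi,l}\in C_c^\infty(0,\tau)$, supported in $[\frac\tau4,\frac{3\tau}4]$, such that for all $l'\ge1$ and $p\ge0$,
\begin{gather*}
\int\varphi_{\xi,l}\,e^{-\ii\lambda_{l'\xi}t}dt=\delta_{ll'},\qquad\int\varphi_{\xi,l}\,e^{\ii\lambda_{l'\xi}t}dt=0,\\
|\varphi_{\xi,l}^{(p)}|\le C_pe^{C/\tau}(1+|\lambda_{l\xi}|)^p .
\end{gather*}

\item[(H4)] \textit{(One input for each direction)} For almost every $a$, every $n_0$ and all $N$ large enough, there are real numbers $h_q$, $q\in\Gamma_N$, with $|h_q|\ge N^{-5}$ and the following property. For each $\xi\in\mathcal D_N$ and each sign, there are at most $CN^{52}$ admissible numbers $z_i$ and weights $\gamma_i\ge0$, indexed by $i\in I_\xi^\pm$, such that $\sum_{I_\xi^\pm}\gamma_i\le1$ and
\[
\Big|\sum_{i\in I_\xi^\pm}\gamma_i\,\Xi_q(z_i)\mp h_q\mathbf 1_{q\in\N\xi}\Big|\le2N^{-20},\qquad\forall q\in\Gamma_N .
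\]
\end{enumerate}
The main point is (H4). The weights will be squares of amplitudes, so it is essential that both signs are obtained with $\gamma_i\ge0$.

\section{Preliminaries}\label{Sec3}

\subsection{Property (H1)}
Write $y^\circ=(\eta,\phi)$, $v=(\zeta,\psi)$ and $r=(r_1,r_2)$. Add to $\psi$ a function of time, vanishing at $t_*$, so that the following equations hold exactly:
\begin{align*}
\zeta_t+\Delta\psi+\Delta^2\psi+\dv(\eta\nabla\psi+\zeta\nabla\phi)&=r_1,\\
\psi_t+\zeta+\Delta\zeta+\nabla\phi\cdot\nabla\psi&=r_2 .
\end{align*}
Multiply the first by $\psi_t$, the second by $\zeta_t$, and subtract. For
\[
\mathcal E=\frac12\int\Big(|\Delta\psi|^2+|\nabla\zeta|^2-(1+\eta)|\nabla\psi|^2-\zeta^2-2\zeta\nabla\phi\cdot\nabla\psi\Big)-\langle r_1,\psi\rangle+\langle r_2,\zeta\rangle
\]
we get
\[
\mathcal E'=-\frac12\int\eta_t|\nabla\psi|^2-\int\zeta\nabla\phi_t\cdot\nabla\psi-\langle r_1',\psi\rangle+\langle r_2',\zeta\rangle .
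\]
Let $X^2=\|\zeta\|_{H^1}^2+\|\psi\|_{H^2}^2$, $X_0^2=\|\zeta\|_{H^{-2}}^2+\|\psi\|_{H^{-1}}^2$ and $b(t)=\|r(t_*)\|_{-2}+\int_{t_*}^t\|r'\|_{-2}$. The equations give $|(X_0^2)'|\le CX(X+b)$. By $H^1\subset L^4$ and interpolation, $G=\mathcal E+C_1(X_0^2+b^2)$ is comparable to $X^2+b^2$ if $C_1$ is large. Hence $G'\le CG+C\sqrt G\,b'$, and Gronwall's lemma proves (H1).

The same proof works, uniformly in $R$, if $v=P_Rv$ and the equation is projected by $P_R$. Applied to the difference of two solutions, (H1) gives uniqueness in $C^1([0,T];H_1)$.

\subsection{Property (H2)}
Consider the Galerkin system $y'=Ay+P_RQ(y,y)+P_RBf$ with $y(0)=P_Ry_0$. Since $f$ vanishes near $0$, \eqref{tame} gives $\|y^{(p)}(0)\|_{3(m-p)+1}\le Cd$ for $p\le m$. For $p\ge1$, the function $v=y^{(p)}$ solves the projected equation of (H1), with $y^\circ=y$ and
\[
r=Bf^{(p)}+\sum_{0<i<p}\binom piQ(y^{(i)},y^{(p-i)}).
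\]
Take first $p=1$. As long as $\|y\|_1+\|y'\|_1\le1$ we obtain $\|y'\|_1\le Cd$, hence $\|y\|_1\le Cd$. For $d_0$ small these bounds therefore hold on $[0,T]$.

Let $2\le p\le m$, and assume $\|y^{(i)}\|_1\le Cd\Lambda^{i-1}$ for $1\le i<p$. Then $\|r'\|_{-2}\le Cd\Lambda^{p-1}+C\|v\|_1$. By (H1) and Gronwall's lemma,
\begin{equation}\label{timereg}
\|y^{(p)}\|_1\le Cd\Lambda^{p-1},\qquad1\le p\le m .
\end{equation}
As $R\to\infty$, a subsequence converges in $C([0,T];H_{1/2})$. The limit solves \eqref{abs}, belongs to $W^{m,\infty}(0,T;H_1)$ and satisfies \eqref{timereg}.

If $f$ vanishes near $t$, then at that time, for $p\le m-2$,
\[
Ay^{(p)}=y^{(p+1)}-\sum_{i=0}^p\binom piQ(y^{(i)},y^{(p-i)}).
\]
Using \eqref{tame} and induction on $s$, we find $\|y^{(p)}(t)\|_{s+1}\le C\Lambda^{p+s}$ for $p+s\le m-1$. The case $p=0$ completes the proof of (H2).

\subsection{Lattice points and residues}
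The following bound is essentially Jarn\'{\i}k's \cite{jarnik}.

\begin{lemma}\label{jar}
For $\kappa\ge1$, $S>0$ and any unit vector $u$,
\[
\#\big\{k\in\Gamma:\ \big||k|^2-\kappa^2\big|\le1,\ |k\cdot u|\le S\big\}\le C(1+S\kappa^{-1/3}).
\]
In particular, the whole annulus contains at most $C\kappa^{2/3}$ points of $\Gamma$.
\end{lemma}

\begin{proof}
We may assume that $\kappa$ is large. Cover the region by $C(1+S\kappa^{-1/3})$ sectors of the annulus, of angle $c_0\kappa^{-2/3}$. The convex hull of a sector has area at most $C(c_0^3+c_0\kappa^{-2/3})$. For $c_0$ small, the lattice points in it are therefore collinear. A line meets the annulus in at most two segments of bounded length.
\end{proof}

We call $\kappa\in[K/2,N^{51}K]$ \emph{regular} if
\begin{equation}\label{reg}
|k\cdot\hat q|\ge N^2\quad\text{for all $q\in\Gamma_N$ and all $k\in\Gamma$ with }\big||k|^2-\kappa^2\big|\le1 .
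\end{equation}
Let $\kappa$ be regular, and define the strips $\Sigma_q=\{k\in\Gamma:|k\cdot\hat q|\le\kappa^{1/3}\}$ for $q\in\Gamma_N$. By Lemma \ref{jar}, their union contains $O(N^2)$ points with $||k|^2-\kappa^2|\le1$. We can thus choose $\varrho\in(0,\frac12)$, independently of $a$ and $n_0$, so that
\begin{equation}\label{gap}
\text{no $k\in\textstyle\bigcup_q\Sigma_q$ satisfies }\ \varrho<\big||k|^2-\kappa^2\big|\le\varrho+2c_1N^{-2},
\end{equation}
where $c_1>0$ is a small constant. Put $\PP_q=\{k\in\Sigma_q:||k|^2-\kappa^2|\le\varrho\}$, so that $\#\PP_q\le C$, and
\begin{equation}\label{res}
\RR_q=\sum_{k\in\PP_q}r_q(k),\qquad r_q(k)=\frac{g_kg_{k-q}}{|q|^2-2k\cdot q}+\frac{g_kg_{k+q}}{|q|^2+2k\cdot q}.
\end{equation}
The number $\RR_q$ is, up to a small error, a sum of residues of $-\Xi_q$. The pressure changes sign across a simple pole, and this leads to the next result. It is proved in Appendix \ref{app}.

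\begin{prop}\label{signs}
Let $n_0\ge1$, let $N$ be large enough, and let $\kappa$ be regular. For each sign there are at most $CN^2$ admissible numbers $z_i$ and weights $\gamma_i>0$ such that
\[
\sum_i\gamma_i\le N^{-80},\qquad\Big|\sum_i\gamma_i\,\Xi_q(z_i)\mp\RR_q\Big|\le N^{-75},\quad\forall q\in\Gamma_N .
\]
\end{prop}

\section{Proof of properties (H3) and (H4)}\label{Sec4}

\subsection{Proof of (H3)}
For $l\in\Z\setminus\{0\}$ put $\beta_l=l^3|\xi|^3-l|\xi|$. Then
\[
\beta_l-\beta_{l'}=(l-l')|\xi|\big(|\xi|^2(l^2+ll'+l'^2)-1\big).
\]
The numbers $|\xi|^2(l^2+ll'+l'^2)$ form a locally finite set, which avoids $1$ because $(L_1,L_2)\notin\NN$. Hence $|\beta_l-\beta_{l'}|\ge c|l-l'|^3$, uniformly in $\xi$. It follows that the entire function
\[
\Psi_l(x)=\prod_{l'\ne l}\Big(1-\frac{x}{\beta_{l'}-\beta_l}\Big)
\]
satisfies $|\Psi_l(x)|\le e^{C|x|^{1/3}}$. Take a Gevrey function $\rho$, supported in $[\frac13,\frac23]$, with $\int\rho=1$ and $|\widehat\rho(x)|\le Ce^{-|x|^{1/2}}$ on $\R$. By the Paley--Wiener theorem, $\Psi_l(x)\widehat\rho(\tau x)$ is the Fourier transform of a function $\rho_l$ supported in $[\frac\tau4,\frac{3\tau}4]$. Moreover,
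\[
|\rho_l^{(p)}|\le C\int|x|^pe^{C|x|^{1/3}-|\tau x|^{1/2}}dx\le C_pe^{C/\tau}.
\]
The function $\varphi_{\xi,l}=e^{\ii\beta_lt}\rho_l$ has the required properties.

\subsection{Proof of (H4)}
Fix $\xi\in\mathcal D_N$. Let $u=\hat\xi$, $u^\perp=(u_2,-u_1)$ and
\[
M=N^{50},\qquad H=N^{54}\ \text{ if }\xi_1\ne0,\qquad H=N^4\ \text{ if }\xi_1=0 .
\]
The points of $\Gamma$ are of the form $tu^\perp+su$. Here $t$ runs through $\frac{\pi^2}{|\Omega||\xi|}\Z$ and, for each $t$, the number $s$ runs through an arithmetic progression of step $|\xi|$. Call these $t$ the \emph{levels} of $\xi$. The squares of distinct levels larger than $K/2$ differ by at least $cK/N$.

\smallskip\noindent\textit{Step 1: choice of $M$ circles.}
For $j=1,\dots,M$, take a level $t_j=jK+O(1)$. We choose successively $k^j=t_ju^\perp+s_ju\in\Gamma$, with $H\le s_j\le2H$, so that $\kappa_j=|k^j|$ satisfies
\begin{equation}\label{reg2}
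|k\cdot\hat q|\ge H/N^2\quad\text{for all $q\in\Gamma_N$ and all $k\in\Gamma$ with }\big||k|^2-\kappa_j^2\big|\le1 .
\end{equation}
If $\xi_1\ne0$, we also require $|s_j-s_{j'}|\ge1$ for $j'<j$.

This is possible. There are at least $H/(2|\xi|)\ge N^3/2$ candidates for $s_j$. If \eqref{reg2} fails for a direction $\xi'\in\mathcal D_N$, then $|t'^2-t_j^2-s_j^2|\le2H^2/N^4$ for some level $t'$ of $\xi'$. Since $H^2\ll K/N$, only one value of $t'^2$ can occur, and $s_j$ lies in an interval of length $2H/N^4$. All directions together exclude at most $CN^2+CH/(N^2|\xi|)$ candidates. The second requirement, when present, excludes at most $CM$ more, out of at least $N^{53}/2$.

Each $\kappa_j$ is regular. Let $\PP_q^j$ and $\RR_q^j$ be the corresponding objects of \eqref{res}. The points $k^j$ and the sets $\PP_q^j$ do not depend on $a$ or $n_0$.

\smallskip\noindent\textit{Step 2: dependence on $a$.}
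Fix $q\in\Gamma_N$. We have $\PP^j_q=-\PP^j_q$ and
\[
4g_kg_{k\mp q}=2\cos(q_1a)+e^{\ii(2k_1\mp q_1)a}+e^{-\ii(2k_1\mp q_1)a}.
\]
So $e^{-2\ii k_1^ja}\RR_q^j$ is a sum of at most $C$ multiples of exponentials $e^{\ii(2\zeta\pm q_1)a}$, where
\[
\zeta=-k_1^j\qquad\text{or}\qquad\zeta=k_1-k_1^j,\quad k\in\PP_q^j .
\]
By \eqref{reg2}, the coefficients are at most $CN^2/H$. We claim that each value $\zeta\ne0$ occurs for a bounded number of indices $j$, and we identify the terms with $\zeta=0$.

The numbers $k_1^j=t_ju_2+s_ju_1$ are positive and pairwise distinct. Indeed, either $u_2\ge c/N$, or $u_2=0$ and the $s_j$ are distinct. This settles $\zeta=-k_1^j$ and $\zeta=-2k_1^j$.

Suppose that $q\notin\N\xi$. Every $k\in\PP_q^j$ has $k_1=\pm jK\hat q_2+O(K^{1/2})$, so
\[
k_1-k_1^j=jK(\pm\hat q_2-u_2)+O(K^{1/2}).
\]
Moreover,
\[
|\hat q_2^2-u_2^2|=\frac{|q_2^2\xi_1^2-q_1^2\xi_2^2|}{|q|^2|\xi|^2}\ge cN^{-4}.
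\]
For each sign, these values of $\zeta$ are thus nonzero, and distinct for distinct $j$.

Suppose that $q\in\N\xi$. A point $tu^\perp+su$ of $\PP_q^j$ has $|t^2-t_j^2|\le C\kappa_j^{2/3}\ll K/N$. Hence $t=\pm t_j$ and $||s|-s_j|\le1/H$. So $\PP_q^j$ consists of $\pm k^j$ and possibly one more pair $\pm(t_ju^\perp+\tilde s_ju)$, with $|\tilde s_j+s_j|\le1/H$.
\begin{itemize}
\item If $\xi_1\xi_2\ne0$, the extra pair gives $\zeta=(\tilde s_j-s_j)u_1$ and $\zeta=-2t_ju_2+O(1)$. Each of these is nonzero and takes distinct values for distinct $j$. Set $n_\xi=2$.
\item If $\xi_1\xi_2=0$, then $\PP_q^j$ consists of the four points $(\pm k_1^j,\pm k_2^j)$, and $r_q$ takes the same value at all of them. Set $n_\xi=4$.
\end{itemize}
This proves the claim. Terms with $\zeta=0$ occur only when $q\in\N\xi$, and then their sum is
\[
\frac{n_\xi}4\Big(\frac{e^{-\ii q_1a}}{|q|^2-2s_j|q|}+\frac{e^{\ii q_1a}}{|q|^2+2s_j|q|}\Big)=n_\xi\,\frac{2\ii s_j\sin(q_1a)-|q|\cos(q_1a)}{2|q|(4s_j^2-|q|^2)}=:p_q^j .
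\]

\smallskip\noindent\textit{Step 3: almost every $a$.}
Define
\[
\mathcal W_{\xi,q}(a)=\frac HM\sum_{j=1}^M\Big(e^{-2\ii k_1^ja}\RR_q^j-p_q^j\mathbf 1_{q\in\N\xi}\Big).
\]
All frequencies lie in $\frac\pi{L_1}\Z$. By Step 2 and Parseval's identity,
\[
\int_0^{2L_1}|\mathcal W_{\xi,q}|^2da\le CN^4/M=CN^{-46}.
\]
There are $O(N^4)$ pairs $(\xi,q)$. So the set of $a$ for which some $|\mathcal W_{\xi,q}(a)|$ exceeds $N^{-20}$ has measure at most $CN^{-2}$. By the Borel--Cantelli lemma, for almost every $a$ we have $|\mathcal W_{\xi,q}(a)|\le N^{-20}$ for all $\xi,q$ and all large $N$. For almost every $a$ we also have $|\sin(q_1a)|\ge c_a\,q_1^{-2}$ whenever $q_1\ne0$. Fix $a$ with both properties.

Take the imaginary part of $\mathcal W_{\xi,q}$ if $\xi_1\ne0$, and its real part if $\xi_1=0$. We obtain real numbers $b_j$, independent of $q$, with $|b_j|\le H/M$ and
\[
\Big|\sum_jb_j\RR_q^j-h_q\mathbf 1_{q\in\N\xi}\Big|\le N^{-20}.
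\]
Here $h_q$ is the imaginary or real part of $\frac HM\sum_jp_q^j$. All terms of that sum have the same sign. So $|h_q|\ge|\sin(q_1a)|/(4|q|)$ in the first case, and $|h_q|\ge1/(8H)$ in the second. In both cases $|h_q|\ge N^{-5}$ for large $N$.

Finally, for each $j$, apply Proposition \ref{signs} to $\kappa_j$ with the sign of $\pm b_j$, and multiply the weights by $|b_j|$. The union over $j$ of these families has at most $CMN^2$ elements. Its total weight is at most $HN^{-80}\le1$, and it adds an error of at most $HN^{-75}\le N^{-21}$. This proves (H4).

\section{Finite-time stabilization: Control design}\label{Sec5}
From now on $(L_1,L_2)\notin\NN$, and $a$ is as in (H4).

\subsection{Approximate solutions}
The basic step reduces a trigonometric polynomial by a factor $N$. The input oscillates at frequencies far above $N^3$, but it leaves almost nothing behind at those frequencies.

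\begin{prop}\label{step}
Let $n_0\ge2$ and let $N$ be large enough. Let $\frac12\le\beta\le1-\frac1{2n_0}$ and $(\log N)^{-1/2}\le\tau\le T$. Let $y^0\in P_{N^\beta}H_1$ have zero mean, with $\eps:=\|y^0\|_1\le K^{-100}$. Then there are $f\in C_c^\infty(0,\tau)$ and $Y\in C^\infty([0,\tau];H_1)$ such that:
\begin{enumerate}
\item[(i)] $\int f=0$, and $|f^{(p)}|\le C_p\sqrt\eps\,K^{4p+2}$ for all $p$;
\item[(ii)] $\|Y\|_{C^1([0,\tau];H_1)}\le1$, and $\|Y'-AY-Q(Y,Y)-Bf\|_{C^1([0,\tau];H_{-2})}\le N^{-n_0}$;
\item[(iii)] $Y(0)=y^0$, the state $Y(\tau)$ belongs to $P_{N^{\beta+1/(2n_0)}}H_1$ and has zero mean, and $\|Y(\tau)\|_1\le\eps/N$.
\end{enumerate}
\end{prop}

\begin{proof}
If $\eps=0$, take $f=0$ and $Y=0$. Assume that $\eps>0$.

\smallskip\noindent\textit{Step 1: the amplitudes.}
Let $Z_q$ be the coordinates of $y^0$. For $\xi\in\mathcal D_N$ define the real function
\[
b_\xi=2\operatorname{Re}\sum_{l\ge1,\ |l\xi|\le N^\beta}\frac{Z_{l\xi}}{\ii|l\xi|h_{l\xi}}\,\varphi_{\xi,l}.
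\]
Let $\mathfrak p(t)$ be the even trigonometric polynomial whose coefficient at $q\in\Gamma_N\cap\N\xi$ is $h_qb_\xi(t)$. The system $y'=Ay-(0,\mathfrak p)$ reads $Z_q'=\ii\lambda_qZ_q-\ii|q|h_qb_\xi$. Hence, by (H3),
\begin{equation}\label{cancel}
e^{\tau A}y^0-\int_0^\tau e^{(\tau-t)A}P_R(0,\mathfrak p(t))\,dt=0\qquad\text{for }N^\beta\le R\le N .
\end{equation}
Since $e^{C/\tau}\le N$, we have $|b_\xi^{(p)}|\le C_p\eps N^6N^{3\beta p}$.

Let $\chi(t)=\chi_*(t/\tau)$, where $\chi_*\in C_c^\infty(0,1)$ is real and equals $1$ on $[\frac14,\frac34]$. We regard the index sets $I_\xi^\pm$ of (H4) as disjoint, and put
\[
\alpha_i=\tfrac12\sqrt{\gamma_i}\,\big(\sqrt\eps\,\chi\pm b_\xi/\sqrt\eps\big),\qquad i\in I_\xi^\pm .
\]
Then $|\alpha_i^{(p)}|\le C_p\sqrt{\gamma_i\eps}\,N^6N^{3\beta p}$. Since $\chi b_\xi=b_\xi$, property (H4) gives
\begin{equation}\label{pressure}
\Big|\sum_i\alpha_i^2\,\Xi_q(z_i)-\mathfrak p_q\Big|\le C\eps N^{-6},\qquad q\in\Gamma_N .
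\end{equation}

\smallskip\noindent\textit{Step 2: the input.}
To keep the different frequencies $\omega_i=\omega(z_i)$ from interacting, we use them one at a time, in rapid rotation. There are at most $J=N^{55}$ indices $i$. Take smooth real $2\pi$-periodic functions $\chi_i(\theta)$ with disjoint supports, such that $\chi_i^2$ has mean $1$ and $|\chi_i^{(r)}|\le C_rJ^{r+1/2}$. Choose $\Theta\in[N^{130},2N^{130}]$ with
\begin{equation}\label{Theta}
\big|m\Theta-|\lambda_k|\big|\ge N^4\qquad(k\in\Gamma,\ 1\le m\le NJ).
\end{equation}
This is possible because the excluded set has measure at most
\[
C\sum_{m\le NJ}(mN^{130})^{2/3}N^4/m\le CN^{128}.
\]
Define
\[
f(t)=\frac d{dt}\sum_i\frac{6\sqrt{z_i}}{\omega_i}\,\alpha_i(t)\chi_i(\Theta t)\sin(\omega_it).
\]
Property (i) is clear. With $D=\partial_t+\Theta\partial_\theta$, we have $f=2\operatorname{Re}\sum_if_i(t,\Theta t)e^{\ii\omega_it}$, where
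\[
f_i(t,\theta)=3\sqrt{z_i}\,\Big(1+\frac D{\ii\omega_i}\Big)\big(\alpha_i(t)\chi_i(\theta)\big).
\]

\smallskip\noindent\textit{Step 3: profiles.}
A \emph{profile} $F$ is a collection of smooth functions $F_0$ and $F_{i,n}$, $0<|n|\le n_0$, of $(t,\theta)\in[0,\tau]\times\R/2\pi\Z$, with values in the complexification of some $H_s$. We require that:
\begin{itemize}
\item $F_0$ is real, and is independent of $\theta$ when $t\notin\supp\chi$;
\item $F_{i,-n}=\overline{F_{i,n}}$ is supported in $\supp\chi\times\supp\chi_i$.
\end{itemize}
Its \emph{value} is
\[
F^\sharp(t)=F_0(t,\Theta t)+\sum_{i,n}F_{i,n}(t,\Theta t)e^{\ii n\omega_it}.
\]
We say that $F$ has \emph{size} $\mathsf m$ and \emph{scale} $\Lambda\le N^3$ in $H_s$ if each component $G$ satisfies
\[
\|\partial_t^p\partial_\theta^rG\|_s\le C_{p,r}\,\mathsf m\Lambda^pJ^r\qquad\text{for all }p,r .
\]
Each application of $D$ then costs a factor at most $N^{186}$, and $\|F^\sharp\|_{C^1([0,\tau];H_s)}\le CK^4\mathsf m$.

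Let $F$ and $\tilde F$ be profiles in $H_1$ of scale $\Lambda$, whose largest harmonics $|n|$ add up to at most $n_0$. Since the $\chi_i$ have disjoint supports, $Q(F^\sharp,\tilde F^\sharp)$ is the value of a profile $Q(F,\tilde F)$ in $H_{-1}$. It has scale $\Lambda$, and its size is the product of the two sizes.

We now solve the linear equation approximately. Put $\delta=1/(2n_0^2)$. Let $F$ have size $\mathsf m\le1$ and scale $\Lambda\le N^{-\delta}R^3$ in $H_{-2}$, where $R\le N$. For a large integer $\ell$, a real number $\varpi$ and $\partial\in\{\partial_t,D\}$, set
\[
\mathcal T(\varpi,\partial)=\sum_{p<\ell}(-1)^p(\ii\varpi-A)^{-p-1}\partial^p .
\]
Then
\begin{equation}\label{param}
(\partial+\ii\varpi-A)\mathcal T(\varpi,\partial)=\mathrm{Id}-(-1)^\ell(\ii\varpi-A)^{-\ell}\partial^\ell .
\end{equation}
Expand $F_0=\sum_mF_0^m(t)e^{\ii m\theta}$. Define a profile $\mathcal L_RF$ by $(\mathcal L_RF)_{i,n}=\mathcal T(n\omega_i,D)F_{i,n}$ and
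\begin{align*}
(\mathcal L_RF)_0={}&\int_0^te^{(t-t')A}P_RF_0^0(t')\,dt'+\mathcal T(0,\partial_t)(\mathrm{Id}-P_R)F_0^0\\
&+\sum_{0<|m|\le NJ}e^{\ii m\theta}\,\mathcal T(m\Theta,\partial_t)F_0^m .
\end{align*}
The support conditions hold because $\mathcal T$ is local in $(t,\theta)$.

The resolvents in $\mathcal T(n\omega_i,D)$, $\mathcal T(0,\partial_t)(\mathrm{Id}-P_R)$ and $\mathcal T(m\Theta,\partial_t)$ have norms at most $N^{-1000}$, $2R^{-3}$ and $N^{-4}$ respectively, by \eqref{adm} and \eqref{Theta}. In every case, $(\ii\varpi-A)^{-1}\partial$ gains at least a factor $N^{-\delta}$. Also, $(\ii\varpi-A)^{-1}$ maps $H_{-2}$ to $H_1$ with norm at most $C(1+|\varpi|)\le CK^4$. Each time derivative of the integral term costs $CR^3$. Consequently,
\begin{equation}\label{size}
\mathcal L_RF\ \text{ has size $K^5\mathsf m$ and scale $R^3$ in $H_1$.}
\end{equation}
The omitted terms, with $|m|>NJ$, are smaller than any power of $N^{-1}$, because $\|\partial_t^pF_0^m\|_{-2}\le C_{p,r}\Lambda^p(J/|m|)^r$ for all $r$. By \eqref{param}, if $\ell$ is large enough in terms of $n_0$ alone, then
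\begin{equation}\label{err}
\big\|(\tfrac d{dt}-A)(\mathcal L_RF)^\sharp-F^\sharp\big\|_{C^1([0,\tau];H_{-2})}\le N^{-n_0-1}.
\end{equation}

\smallskip\noindent\textit{Step 4: the expansion.}
Let $\rho_\nu=N^{\beta+\nu\delta}$ for $1\le\nu\le n_0$. Regard $e^{tA}y^0$ as a profile with only a component $F_0$. Regard $Bf$ as the profile with components $F_{i,1}=Bf_i$ and their conjugates; it has size $\sqrt\eps K^2$. Both have scale $N^{3\beta}$. Define
\[
Y^1=e^{tA}y^0+\mathcal L_{\rho_1}(Bf),\qquad Y^\nu=\mathcal L_{\rho_\nu}\sum_{0<\nu'<\nu}Q(Y^{\nu'},Y^{\nu-\nu'}),\qquad Y=\sum_{\nu=1}^{n_0}(Y^\nu)^\sharp .
\]
By induction and \eqref{size}, the profile $Y^\nu$ has only harmonics $|n|\le\nu$. It has scale $\rho_\nu^3$ and size $K^{-5}(\sqrt\eps K^{12})^\nu$ in $H_1$. Since $\sqrt\eps K^{12}\le K^{-38}$, property (ii) follows from \eqref{tame} and \eqref{err}.

Let $t\notin\supp\chi$. By induction, the value of $Y^\nu$ at $t$ is a trigonometric polynomial of degree at most $\rho_\nu$. Indeed, for $\nu\ge2$ its source has degree at most $2\rho_{\nu-1}\le\rho_\nu$ at such times, so only the integral term of $\mathcal L_{\rho_\nu}$ remains. This gives all of (iii), except for the bound on $Y(\tau)$.

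\smallskip\noindent\textit{Step 5: the final state.}
The terms with $\nu\ge3$ contribute at most $C\eps^{3/2}K^{36}\le\eps N^{-2}$. The first two terms give
\[
e^{\tau A}y^0+\int_0^\tau e^{(\tau-t)A}P_{\rho_2}\Big(Q(e^{tA}y^0,e^{tA}y^0)+\frac1{2\pi}\int_0^{2\pi}\sum_i2Q\big(Y^1_{i,1},\overline{Y^1_{i,1}}\big)d\theta\Big)dt .
\]
The first quadratic term contributes $O(N^2\eps^2)$ in $H_1$. For the second, note that
\[
Y^1_{i,1}=\sum_{p<\ell}(-1)^p\,D^p\Big(1+\frac D{\ii\omega_i}\Big)(\alpha_i\chi_i)\;(\ii\omega_i-A)^{-p}U_{z_i}.
\]
The resolvent acts on each Fourier mode with norm at most $N^{-1000}$. So, by \eqref{U},
\[
\big|Y^1_{i,1}-\alpha_i\chi_iU_{z_i}\big|_k\le\frac{C\sqrt{\gamma_i\eps J}\,N^6N^{186-1000}}{\big||k|^2-z_i\big|}.
\]
Use \eqref{bil}, the bound $S_q(z_i)\le N^{181}$, and $\sum_i\gamma_i\le CN^2$. They show that replacing $Y^1_{i,1}$ by $\alpha_i\chi_iU_{z_i}$ costs at most $\eps N^{-500}$ in $H_1$. After this replacement, \eqref{U} shows that the average in $\theta$ equals
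\[
-\Big(0,\sum_i\alpha_i^2|\nabla\Phi_{z_i}|^2\Big).
\]
By \eqref{pressure}, its projection by $P_{\rho_2}$ differs from $-P_{\rho_2}(0,\mathfrak p)$ by at most $C\eps N^{-3}$ in $H_1$. Now \eqref{cancel} gives $\|Y(\tau)\|_1\le C\eps N^{-2}\le\eps/N$.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
Fix $\vartheta\in(0,\frac12)$ and an integer $\varkappa\ge100$ with $(4p_0+2)/\varkappa\le\frac12-\vartheta$. Let $N_1$ be a large integer. For $j\ge1$ set
\[
K_j=N_j^{6000},\qquad N_{j+1}=K_j^{10},\qquad\eps_j=K_j^{-\varkappa},\qquad R_j=N_j^{1/2}.
\]
Let $n_0=6000\cdot60000\,\varkappa+1$, so that $\eps_{j+1}=N_j^{1-n_0}$. Let $m=10n_0+2$ and $\sigma=3m+1$. Put $t_j=Tj/(j+1)$ and $\tau_j=(t_{j+1}-t_j)/n_0$. If $N_1$ is large, then $\tau_j\ge(\log N_j)^{-1/2}$ for all $j\ge1$. The constants below do not depend on $j$ or $N_1$.

\smallskip\noindent\textit{The feedback.}
Take $R_0=0$. Let $F_0$ be minus the mean of $\eta(0)$, times a fixed function in $C_c^\infty(0,t_1)$ of integral one. Then $y(t_1)$ has zero mean.

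Let $j\ge1$, and let $y^0\in P_{R_j}H_1$ have zero mean and norm at most $\eps_j$. Split $[t_j,t_{j+1}]$ into $n_0$ intervals of length $\tau_j$, and apply Proposition \ref{step} on each of them with $N=N_j$. Start from $y^0$ with $\beta=\frac12$. On each subsequent interval, start from the preceding $Y(\tau_j)$ and increase $\beta$ by $\frac1{2n_0}$. The concatenation of the inputs is $F_j(y^0)$. For other $y^0$ set $F_j(y^0)=0$. Thus
\begin{equation}\label{Fj}
\int F_j(y^0)=0,\qquad\big|F_j(y^0)^{(p)}\big|\le C_p\min(\eps_j,\|y^0\|_1)^{1/2}K_j^{4p+2}.
\end{equation}

\smallskip\noindent\textit{The iteration.}
Let $\|y_0\|_\sigma\le\delta_0:=\eps_1/C_0$, with $C_0$ a large constant. For $j\ge1$, consider the input used before $t_j$, extended by zero. By \eqref{Fj} and $K_{j-1}^4=N_j^{2/5}$, it satisfies the assumptions of (H2) with
\[
d=\sqrt{\eps_1}\,K_1^{11},\qquad\Lambda=N_j^{2/5}.
\]
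So the closed-loop solution exists and is unique on $[0,T)$, its norm in $C^1(H_1)$ is at most $1$, and
\begin{equation}\label{tail}
\|(\mathrm{Id}-P_{R_j})y(t_j)\|_1\le R_j^{1-m}\|y(t_j)\|_m\le CN_j^{-(m-1)/10}\le N_j^{-n_0}.
\end{equation}
All the states $y(t_j)$, $j\ge1$, have zero mean.

We claim that $\|y(t_j)\|_1\le\eps_j$. For $j=1$ this follows from (H2), applied with $d=C\|y_0\|_\sigma$, and from the choice of $C_0$. Assume it for $j$. On each of the $n_0$ subintervals, apply (H1) to $v=Y-y$, with $y^\circ=(Y+y)/2$. The initial difference is bounded by \eqref{tail}, and the residuals by Proposition \ref{step}(ii). The last approximate state has norm at most $\eps_jN_j^{-n_0}$. Therefore
\[
\|y(t_{j+1})\|_1\le CN_j^{-n_0}\le\eps_{j+1},
\]
which proves the claim.

\smallskip\noindent\textit{Conclusion.}
By \eqref{Fj}, the $C^{p_0}$ norm of $f$ on $[t_j,t_{j+1}]$ is at most $C\eps_j^\vartheta$. Hence $f$ is of class $C^{p_0}$ on $[0,+\infty)$, and $\|f\|_{C^{p_0}}\le C\eps_1^\vartheta$. Apply (H2) with $m=2$ and $\Lambda=1$. The solution extends to $C^1([0,T];H_1)$, and
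\begin{equation}\label{low}
\sup_t\|y(t)\|_1\le C\big(\|y_0\|_\sigma+\|f\|_{C^3}\big).
\end{equation}
Since $y(t_j)\to0$, we have $y(T)=0$. By uniqueness, $y$ vanishes afterwards. This proves (i).

Now let $\|y_0\|_\sigma\to0$. By \eqref{Fj}, and by \eqref{low} for the input truncated at $t_j$, induction on $j$ shows that $y(t_j)$ and the $j$-th piece of $f$ tend to zero. The later pieces are uniformly bounded by $C\eps_j^\vartheta$. So $\|f\|_{C^{p_0}}\to0$, and (ii) follows from \eqref{low}. \qed

\subsection{Proof of Theorem \ref{main2}}
Given a small $y_0\ne0$, run the preceding construction in time $T/2$, taking for $N_1$ the largest integer with $C_0\|y_0\|_\sigma\le\eps_1$. Then $\eps_1\le C\|y_0\|_\sigma$. So $y_0$ is steered to $0$ with
\[
\|f\|_{C^{p_0}}+\sup_t\|y(t)\|_1\le C\|y_0\|_\sigma^\vartheta .
\]
Equation \eqref{abs} is invariant under $(\eta,\phi,f)(t)\mapsto(\eta,-\phi,-f)(T-t)$. Hence $0$ can be steered to $y_T$ on $[T/2,T]$ with the corresponding bound. At $T/2$ the state, its derivative and the derivatives of $f$ up to order $p_0$ all vanish, so the two solutions can be joined. \qed

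\section{Further comments}\label{sec6}\label{Sec6}
\begin{itemize}
\item[$\bullet$] \textit{The linearized system.} Let $\alpha=L_1^2/L_2^2$. For positive integers $m,n$, consider
\[
k=\Big(\frac{\pi(m+1)}{L_1},\frac{\pi(n-1)}{L_2}\Big),\qquad k'=\Big(\frac{\pi(m-1)}{L_1},\frac{\pi(n+1)}{L_2}\Big).
\]
Then $|k|^2-|k'|^2=4\pi^2L_1^{-2}(m-\alpha n)$. If $\alpha=m/n$, then for every $j\ge1$ some nontrivial combination of $Z_{jk}$ and $Z_{jk'}$ is unaffected by $f$ in the linearized system. That system is then not stabilizable, for any $a$. For general $\alpha$ and $m$ near $\alpha n$, we have $|\lambda_k-\lambda_{k'}|\le Cn|m-\alpha n|$. So the frequencies are not uniformly separated unless $\alpha$ is badly approximable. The admissibility and observability hypotheses of \cite{urquiza} would make the associated exponentials a Riesz sequence, and would force such a separation.

\item[$\bullet$] \textit{The exponent $\frac12$.} For rational $\alpha$, the combination $\zeta$ of $Z_k$ and $Z_{k'}$ just described satisfies $|\zeta'-\ii\lambda_k\zeta|\le C\|y\|_1^2$ along the nonlinear flow. If $y(T)=0$, then $|\zeta(0)|\le C\sup_t\|y(t)\|_1^2$. So Theorem \ref{main2} is false for $\vartheta>\frac12$.

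\item[$\bullet$] \textit{The position of the pump.} Some positions must be excluded. If $a=L_1/2$, every state reached from rest is symmetric about the line $x_1=L_1/2$.

\item[$\bullet$] \textit{Limitations.} The results are local. They involve a loss of derivatives, and the index $\sigma$ given by the proof is very large. The feedback is nonlinear and time-varying, it is started at $t=0$, and its sampling times accumulate at $T$. We do not know whether the rectangles in $\NN$ are true exceptions, or whether a stationary feedback exists.
\end{itemize}

\appendix
\section{Proof of Proposition \ref{signs}}\label{app}
Write $\mu_k=|k|^2$ and $L=N^{90}$. Let $\PP$ be the set of values $\mu_k$ with $k\in\bigcup_q\PP_q$. It has $n\le CN^2$ elements. If it is empty there is nothing to prove. We will repeatedly use that, for $|z-\kappa^2|\le1$,
\begin{equation}\label{far}
\sum_{|\mu_k-\kappa^2|>\kappa^2/2}|\mu_k-z|^{-2}\le C\kappa^{-2}.
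\end{equation}

\smallskip\noindent\textit{Step 1: the poles of $\Xi_q$.}
Suppose that
\begin{equation}\label{zone}
|z-\kappa^2|\le\varrho+c_1N^{-2},\qquad\operatorname{dist}(z,\PP)\ge\tfrac12L^{-2}.
\end{equation}
We divide the pairs $(k,k-q)$ in \eqref{Xi} into three classes.

The first class consists of the pairs with a member in $\PP_q$. Call this member $k$, and the other one $k'=k\mp q$. By \eqref{reg} and the definition of $\Sigma_q$, the difference $\mu_{k'}-\mu_k=|q|^2\mp2k\cdot q$ has modulus between $cN^2$ and $3N\kappa^{1/3}$. So $k'\notin\PP_q$, and $V_z(k)\cdot V_z(k')=1+O(1/\kappa)$. The pair contributes
\[
\frac{g_kg_{k'}}{(\mu_{k'}-\mu_k)(\mu_k-z)}+O(1)
\]
to $\Xi_q(z)$, and $O(L^2)$ to $S_q(z)$.

The second class consists of the pairs with both members in $\Sigma_q\setminus\PP_q$. Their contribution to $S_q(z)$ is at most
\[
\sum_{k\in\Sigma_q\setminus\PP_q}|\mu_k-z|^{-2}\le CN^4 .
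\]
This follows from \eqref{gap}, \eqref{far} and Lemma \ref{jar}, which gives $O(1)$ points of $\Sigma_q$ in each unit interval of values of $\mu_k$ within $\kappa^2/2$ of $\kappa^2$.

In the remaining pairs, both members have a component along $\hat q$ of modulus at least $\kappa^{1/3}/2$, and these components have the same sign. Let $k$ be the member for which $\mu_k$ is closer to $z$, and $k'$ the other one. Then
\[
|\mu_{k'}-z|\ge\max\big(|\mu_k-z|,\ c|k\cdot\hat q|\big).
\]
So the contribution of this class to $S_q(z)$ is at most
\[
S_q^*(z)=C\kappa^{-2}+C\sum_{\substack{|\mu_k-\kappa^2|\le\kappa^2/2\\|k\cdot\hat q|\ge\kappa^{1/3}/2}}\frac1{|k\cdot\hat q|\,|\mu_k-z|}.
\]
We conclude that, if $z$ satisfies \eqref{zone} and $S_q^*(z)\le1$, then
\begin{equation}\label{poles}
\Xi_q(z)=\sum_{k\in\PP_q}\frac{r_q(k)}{\mu_k-z}+O(N^4),\qquad S_q(z)\le CL^2\le N^{181}.
\end{equation}

\smallskip\noindent\textit{Step 2: most values of $z$ are good.}
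Let $W=[\kappa^2-1,\kappa^2+1]$. Let $W'$ be the set of $z\in W$ at distance at least $1/\kappa$ from every $\mu_k$. By Lemma \ref{jar}, $|W\setminus W'|\le C\kappa^{-1/3}$. Also,
\[
\int_{W'}\frac{dz}{|\mu_k-z|}\le\frac{C\log\kappa}{1+|\mu_k-\kappa^2|}.
\]
Decompose $|k\cdot\hat q|$ dyadically and use Lemma \ref{jar}. For $\mu_k$ in any given unit interval, the sum of $1/|k\cdot\hat q|$ over the points $k$ appearing in $S^*_q$ is then at most $C\kappa^{-1/3}\log\kappa$. Hence $\int_{W'}S_q^*\le C\kappa^{-1/3}\log^3\kappa$. So $S_q^*\le1$ for all $q\in\Gamma_N$, outside a subset of $W$ of measure at most $CN^2\kappa^{-1/3}\log^3\kappa$.

Next, let $1\le n'\le n_0$. If $|\lambda_k|$ is within $N^{1000}$ of $n'\omega(W)$, then $\mu_k$ lies in a fixed interval of bounded length, at height comparable to $\kappa^2$. There are $O(\kappa^{2/3})$ such $k$. Since $\omega'\asymp\kappa$ on $W$, the first condition in \eqref{adm} fails on a subset of $W$ of measure at most $CN^{1000}\kappa^{-1/3}$.

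Call $z\in W$ \emph{good} if it lies outside these exceptional sets. Their total measure is $O(N^{-1000})$, which is much smaller than $L^{-3}$.

\smallskip\noindent\textit{Step 3: positive weights.}
Let $\mathfrak m(z)=\sum_{p\in\PP}(p-z)^{-1}$. The equation $\mathfrak m(z)=\pm L$ has $n$ simple real roots $\zeta_i$, and
\[
\frac1{\mathfrak m(z)\mp L}=\mp\frac1L+\sum_i\frac1{\mathfrak m'(\zeta_i)(z-\zeta_i)}.
\]
The left-hand side vanishes at every $p\in\PP$. With $\gamma_i=L/\mathfrak m'(\zeta_i)>0$, this gives
\begin{equation}\label{boole}
\sum_i\frac{\gamma_i}{p-\zeta_i}=\pm1,\qquad\forall p\in\PP .
\end{equation}
Let $d_i=\operatorname{dist}(\zeta_i,\PP)$. Then $d_i\le n/L$ and $\gamma_i\le Ld_i^2$. Hence
\[
\sum_i\gamma_i\le n^3/L\le CN^{-84}.
\]

Discard the roots with $d_i<L^{-2}$. This changes the left-hand side of \eqref{boole} by at most $n/L$. Replace each remaining root by a good point $z_i$ with $|z_i-\zeta_i|\le L^{-3}$. This changes it by at most $2nL^{-2}$. The points $z_i$ satisfy \eqref{zone}, so they satisfy \eqref{poles} and are admissible. Since $\#\PP_q\le C$ and $|r_q(k)|\le1$, we obtain
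\[
\Big|\sum_i\gamma_i\,\Xi_q(z_i)\mp\RR_q\Big|\le\frac{Cn}L+CN^4\sum_i\gamma_i\le N^{-75}.
\]
This proves Proposition \ref{signs}. \qed

\end{document}
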